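# Shot bounds for quantum kernel classifiers by postselection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shastry, Jayakumar, Patel and Bhattacharyya bounded the number of measurements $N$ that keeps the classification error of a quantum kernel classifier below the margin error of its noiseless counterpart. They also showed that their Shot-frugal and Robust (ShofaR) program bounds the noisy training objective with high probability. We give a short, self-contained proof of both results with the original constants. The idea is to postselect on a failure and average the estimated kernel. The average still fails, so it lies far from the true kernel, and a single likelihood ratio shows that only a rare event can move the average that far. The proof needs no subgaussian norm, no moment generating function and no optimization over an auxiliary parameter.

## I. Introduction

A quantum kernel classifier is a Support Vector Machine (SVM) whose kernel entries are overlaps of quantum states [1, 2]. Each overlap is inferred from finitely many runs of a circuit, so the classifier is random even on perfect hardware. The resulting cost of training is analyzed in Ref. [3], and recent work divides a measurement budget adaptively among the entries [4, 5].

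Shastry *et al.* [6] showed that the margin of the classifier determines how many measurements are needed. Their two main guarantees are a bound on $N$ over a dataset (their Theorem 2) and the ShofaR bound (their Theorem 3). Both are derived from the theory of subgaussian random variables. In this work we derive them directly from the likelihood of the measurement record.

### A. Problem Setup

We use the setting of Ref. [6].

1. The data and the exact kernel matrix $\mathbf K^*$ are fixed before the measurements. If the data are random, we condition on them.
2. Every entry is estimated from its own $N$ shots, and all shots are independent. The result is a random matrix $\mathbf K^{(N)}$.
3. We ask how the classification error and the SVM objective change when $\mathbf K^{(N)}$ replaces $\mathbf K^*$.

### B. Contributions

Our only tool is Lemma 1, which says that $\mathbf K^{(N)}$ rarely falls in a convex set far from $\mathbf K^*$. We prove it in full, using Jensen's inequality and one elementary integral. The Cauchy–Schwarz inequality and the union bound then give:

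1. Theorem 1, the bound on $N$ in Theorem 2 of Ref. [6];
2. Theorem 2, the ShofaR bound in Theorem 3 of Ref. [6].

The lemma is classical in substance, and its sources are given in Section III. Our contribution is the shorter route to the two theorems. All three proofs are in Appendix A.

## II. Preliminaries

*Notation:* We write $[m]=\{1,\dots,m\}$. The norm $\|\cdot\|$ of an array is the Euclidean norm of its entries, which for a matrix is the Frobenius norm. Logarithms are natural, and
$$\kappa(\delta)=\sqrt{2\log(1/\delta)},\qquad 0<\delta\le1 .$$

### A. Margins and the SVM objective

Let $\mathbf z_1,\dots,\mathbf z_m$ be the training points, and let $\mathcal D=\{(\mathbf x_i,y_i)\}_{i\in[M]}$ be a dataset with labels $y_i=\pm1$. Put $\mathbf K^*_{ij}=K^*(\mathbf x_i,\mathbf z_j)$. For coefficients $\beta\in\mathbb R^m$ and $b\in\mathbb R$, the margin of the $i$th point under a real $M\times m$ matrix $\mathbf K$ is
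$$g_i(\mathbf K)=y_i\Big(\sum_j\mathbf K_{ij}\beta_j+b\Big).$$

**Definition 1 (Errors).** The exact classifier $f^*$ uses $\mathbf K^*$, and the stochastic classifier $f^{(N)}$ uses $\mathbf K^{(N)}$ with the same coefficients. The $\gamma$-margin error of the first and the classification error of the second are
$$\epsilon_\gamma(f^*)=\frac{|\{i:g_i(\mathbf K^*)<\gamma\}|}{M},\qquad
\epsilon_0(f^{(N)})=\frac{|\{i:g_i(\mathbf K^{(N)})<0\}|}{M}.$$

When $\mathcal D$ is the training set, so that $M=m$, the optimal primal SVM objective with parameter $C\ge0$ is
$$J^*(\mathbf K)=\inf_{\beta,b}\Big\{C\sum_{i=1}^m\max\big(1-g_i(\mathbf K),0\big)+\tfrac12\beta^\top\mathbf K\beta\Big\}.\tag{1}$$
An estimated matrix can be indefinite, so we allow the value $-\infty$.

The Cauchy–Schwarz inequality gives
$$|g_i(\mathbf K)-g_i(\mathbf K^*)|\le\|\beta\|\,\|\mathbf K-\mathbf K^*\|\tag{2}$$
and, for square matrices,
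$$|\beta^\top(\mathbf K-\mathbf K^*)\beta|\le\|\beta\|^2\,\|\mathbf K-\mathbf K^*\|.\tag{3}$$

### B. Quantum kernel estimates

The kernel $K^*(\mathbf x,\mathbf z)=|\langle\phi(\mathbf x)|\phi(\mathbf z)\rangle|^2$ is an inner product of density matrices, and hence is positive semidefinite. We index the entries of $\mathbf K^*$ by $e=(i,j)$. A shot for entry $e$ succeeds with probability $p_e$, and $X_e$ denotes the fraction of successes among its $N$ shots. Two circuits are considered.

| Circuit | $p_e$ | $\mathbf K^{(N)}_e$ | Circuit factor $c$ |
|---|---|---|---|
| GATES | $\mathbf K^*_e$ | $X_e$ | $1$ |
| SWAP | $(1+\mathbf K^*_e)/2$ | $2X_e-1$ | $2$ |

In either case
$$\mathbf K^{(N)}-\mathbf K^*=c\,(X-p).\tag{4}$$

## III. Sampling Noise under Postselection

**Definition 2 (Noise radius).** For $0<\delta\le1$, let
$$r(\delta)=\frac{c}{2\sqrt N}\,\kappa(\delta)=c\sqrt{\frac{\log(1/\delta)}{2N}}.\tag{5}$$

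**Lemma 1.** *Let $H$ be a convex set of arrays such that $\|\mathbf K-\mathbf K^*\|\ge r(\delta)$ for every $\mathbf K\in H$. Then*
$$\operatorname{Prob}\big(\mathbf K^{(N)}\in H\big)\le\delta .$$

The radius does not depend on the number of entries, although the distance $\|\mathbf K^{(N)}-\mathbf K^*\|$ typically grows with that number. Convexity makes this possible: it lets us replace the estimate by its average over the runs that land in $H$.

*Relation to previous work.* Conditioning on a convex event and comparing with the product of the conditional marginals is an idea of Csiszár [7]. Marton [8] likewise obtains concentration from the relative entropy of a conditioned measure. For fair coins, the resulting bound on the conditional mean is Chang's inequality, in the entropic treatments of Refs. [9, 10]. A related likelihood-ratio proof for a single binomial tail appears in Sec. 3.4 of Ref. [11]. The integral we use is a standard proof of the binary Pinsker inequality.

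*Comparison of the proofs.* Ref. [6] starts from the exact subgaussian norm of a Bernoulli variable and its maximum over $p$, both quoted from Ref. [12]. It propagates this norm through sums over shots and weighted sums over entries, and then quotes a subgaussian tail bound.

The shortest alternative we know replaces that chain by the usual proof of Hoeffding's inequality [13]. That proof applies Markov's inequality to an exponential with a free parameter and factorizes the moment generating function. It then bounds each factor by differentiating its logarithm twice and applying Taylor's theorem, and finally optimizes the parameter.

For a half-space, Lemma 1 is Hoeffding's inequality for weighted coins, so the saving lies in the derivation. Here the failure event itself supplies the comparison distribution. No exponential moment has to be estimated, because a likelihood ratio has mean one, and there is no parameter to tune. The weights $\beta$ do not enter the probabilistic argument at all.

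## IV. Bound on the Number of Measurements

A matrix that misclassifies a point of margin $\gamma$ is at distance at least $\gamma/\|\beta\|$ from $\mathbf K^*$. It is therefore enough to bring the noise radius down to this distance.

**Theorem 1** (Theorem 2 of Ref. [6]). *Let $\mathcal D$ have size $M$, and fix $\beta$, $b$, $\gamma>0$ and $0<\delta\le1$. Suppose that*
$$N\ge\frac{c^2}{2\gamma^2}\,\|\beta\|^2\log\frac M\delta.\tag{6}$$
*Then, with probability at least $1-\delta$, every point with $g_i(\mathbf K^*)\ge\gamma$ has $g_i(\mathbf K^{(N)})>0$. In particular, with that probability,*
$$\epsilon_0(f^{(N)})\le\epsilon_\gamma(f^*).$$

The statement in Ref. [6] is the case where $(\beta,b)$ is the SVM solution $(\beta^*,b^*)$. The single-point reliability bound, Theorem 1 there, is the case $M=1$, with the point labeled by $f^*$ and $\gamma$ equal to its margin.

## V. The Robust Program

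Now let $\mathcal D$ be the training set, and fix $\delta_1,\delta_2\in(0,1]$. The ShofaR program is
$$J^*_{\rm rob}=\min_{\beta,b,\xi,t}\ C\sum_{i=1}^m\xi_i+t\tag{ShofaR}$$
subject to $\xi_i\ge0$ and
$$\xi_i\ge1+r(\delta_1/m)\,\|\beta\|-g_i(\mathbf K^*)\qquad(i\in[m]),\tag{7}$$
$$t\ge\tfrac12\beta^\top\big(\mathbf K^*+r(\delta_2)\mathbf I\big)\beta.\tag{8}$$
This is a second-order cone program. Constraint (7) is already conic. If $R$ is the positive semidefinite square root of $\mathbf K^*+r(\delta_2)\mathbf I$, then (8) reads $\|(R\beta,\,t-\frac12)\|\le t+\frac12$.

*Relation to previous work.* Constraints (7) and (8) require the ordinary SVM constraints to hold throughout balls about $\mathbf K^*$. This is the ellipsoidal robust counterpart used by Ben-Tal and Nemirovski [14]. Bhadra *et al.* [15] treated uncertain kernel matrices by chance constraints in the dual SVM.

**Theorem 2** (Theorem 3 of Ref. [6]). *With probability at least $1-\delta_1-\delta_2$,*
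$$J^*(\mathbf K^{(N)})\le J^*_{\rm rob}.$$

Replacing $\|\beta\|$ by the larger $\|\beta\|_1$ in (7) shrinks the feasible set, so the L1-norm version in Ref. [6] follows too. The next two remarks vary the measurement model and are not needed for the theorems.

**Remark 1 (Unbiased noise).** *Both theorems hold if the shots have arbitrary independent outcomes in $[0,1]$ with means $p_e$.*

*Proof.* Given the outcomes, draw independently for each shot a bit whose success probability is that shot's outcome. These bits are independent Bernoulli variables with means $p_e$. Conditioned on any event determined by the outcomes, a bit and its outcome have the same mean. The proof of Lemma 1 therefore applies to the half-spaces used in both theorems, with the likelihood ratio formed from the bits. ∎

**Remark 2 (Mirrored entries).** Like the derivation in Ref. [6], we have treated all $m^2$ entries of the training matrix as independent. *If only the upper triangle is measured and then mirrored, Theorem 1 is unchanged, and Theorem 2 holds with $\sqrt2\,r(\delta_2)$ in (8).*

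*Proof.* Each margin depends on a single row, whose entries are still independent, so Lemma 1 applies to that row. For the quadratic term, apply the lemma to the upper triangle. The norm of a symmetric matrix is at most $\sqrt2$ times the norm of its upper triangle. ∎

## VI. Summary and Outlook

The two main guarantees of Ref. [6] have a common explanation. Each way of failing defines a half-space of kernel matrices, and the hypotheses keep that half-space at least one noise radius from the exact kernel. Theorem 1 achieves this by increasing $N$, and ShofaR achieves it by changing the classifier.

*Possible extensions.* Our argument needs the half-spaces to be fixed before the shots are taken. We therefore make no claim about the variant with an estimated training matrix (Theorem 4 of Ref. [6]), whose optimizer depends on the measurements. We also leave open whether the factor $\sqrt2$ in Remark 2 can be removed.

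## Appendix A: Proofs

**Proof of Lemma 1.** Let $A$ be the event $\mathbf K^{(N)}\in H$. We may assume $\operatorname{Prob}(A)>0$. Put $q=\mathbb E[X\mid A]$. By (4) and convexity, $\mathbf K^*+c(q-p)=\mathbb E[\mathbf K^{(N)}\mid A]$ lies in $H$. Hence $c\|q-p\|\ge r(\delta)$, that is,
$$2N\|q-p\|^2\ge\log(1/\delta).\tag{A1}$$

Entries with $p_e\in\{0,1\}$ are deterministic and have $q_e=p_e$, so we omit them. Let $L$ be the probability of the observed shot record under success probabilities $q$, divided by its probability under $p$:
$$L=\prod_e\Big(\frac{q_e}{p_e}\Big)^{NX_e}\Big(\frac{1-q_e}{1-p_e}\Big)^{N(1-X_e)}.$$
We use $0^0=1$ and $0\log0=0$. If $q_e\in\{0,1\}$, then $X_e=q_e$ throughout $A$, so $L>0$ on $A$.

Since $1=\mathbb E[L]\ge\operatorname{Prob}(A)\,\mathbb E[L\mid A]$, Jensen's inequality gives
$$\begin{aligned}
\log\frac1{\operatorname{Prob}(A)}\ \ge\ \mathbb E[\log L\mid A]
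&=N\sum_e\Big(q_e\log\frac{q_e}{p_e}+(1-q_e)\log\frac{1-q_e}{1-p_e}\Big)\\
&=N\sum_e\int_{p_e}^{q_e}\frac{q_e-s}{s(1-s)}\,ds\ \ge\ 2N\|q-p\|^2 .
\end{aligned}$$
The last step uses $s(1-s)\le\frac14$. It holds for either order of $p_e$ and $q_e$, because $q_e-s$ changes sign with the direction of integration. Together with (A1), this gives $\operatorname{Prob}(A)\le\delta$. ∎

**Proof of Theorem 1.** Condition (6) says that $r(\delta/M)\|\beta\|\le\gamma$. Fix $i$ with $g_i(\mathbf K^*)\ge\gamma$. By (2), any $\mathbf K$ in the convex set $\{\mathbf K:g_i(\mathbf K)\le0\}$ satisfies
$$0<\gamma\le g_i(\mathbf K^*)-g_i(\mathbf K)\le\|\beta\|\,\|\mathbf K-\mathbf K^*\|.$$
This forces $\beta\ne0$ and $\|\mathbf K-\mathbf K^*\|\ge r(\delta/M)$. Lemma 1 gives $\operatorname{Prob}\big(g_i(\mathbf K^{(N)})\le0\big)\le\delta/M$. Summing over the at most $M$ such indices proves the theorem. ∎

**Proof of Theorem 2.** Fix a feasible point $(\beta,b,\xi,t)$ of ShofaR. By (7) and (2), and by (8) and (3), respectively,
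$$\begin{aligned}
1-g_i(\mathbf K)>\xi_i&\ \Longrightarrow\ r(\delta_1/m)\,\|\beta\|<\|\beta\|\,\|\mathbf K-\mathbf K^*\|,\\
\tfrac12\beta^\top\mathbf K\beta>t&\ \Longrightarrow\ r(\delta_2)\,\|\beta\|^2<\|\beta\|^2\,\|\mathbf K-\mathbf K^*\|.
\end{aligned}$$
The strict inequalities force $\beta\neq0$, so the factors of $\|\beta\|$ cancel. Each condition on the left is affine in $\mathbf K$ and thus defines a convex set. By Lemma 1, $\mathbf K^{(N)}$ satisfies the first with probability at most $\delta_1/m$ for each $i$, and the second with probability at most $\delta_2$.

With probability at least $1-\delta_1-\delta_2$ it satisfies none of them. In that case (1) and $\xi_i\ge0$ give
$$J^*(\mathbf K^{(N)})\le C\sum_i\xi_i+t .$$
Let the right side decrease to $J^*_{\rm rob}$ along feasible points. The corresponding events decrease to $\{J^*(\mathbf K^{(N)})\le J^*_{\rm rob}\}$, which therefore has probability at least $1-\delta_1-\delta_2$. ∎
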